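# *Winning the Third Prize*: Finding Fully Binary Networks of Optimal Width by Pruning Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffenderfer & Kailkhura (2021) proposed that a large random network contains accurate untrained subnetworks even when its weights and activations are reduced to one bit. Their proof and its later improvements binarize the weights but keep real activations. We prove the remaining case and determine its cost:

*A sufficiently deep network with random ±1 weights and sign activations can be pruned to approximate every norm-bounded ReLU network. Its width need only slightly exceed the number of bits required to write down one layer of the target's activations.*

For targets of width $n$ and depth $\ell$, and error $\varepsilon$, width $(1+o(1))\,n\log_2(\ell/\varepsilon)$ suffices, with a polylogarithmic factor in depth. Width $n\log_2(1/\varepsilon)-n$ is necessary at any depth, even with trained real weights. Alternatively, a polylogarithmic factor in width allows depth $(3+o(1))\ell$ plus a polylogarithmic term. In these results, inputs and outputs are bit strings. With real inputs and outputs, the optimal width is $n/\varepsilon$ up to polylogarithmic factors. The main tool is a circuit that multiplies a vector by an arbitrary $n\times n$ matrix exactly, using a nearly linear number of threshold gates with small weights.

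## 1 Introduction

A network whose weights and activations are both $\pm1$ can be evaluated with XNOR and bit counting alone (Courbariaux et al., 2016). A basic question is whether such networks can match full-precision ones, and how much larger they must be to do so.

The Multi-Prize Lottery Ticket Hypothesis (Diffenderfer & Kailkhura, 2021) offers a strong answer: accurate binary networks can be cut out of a random network without training. That paper studies two kinds of multi-prize tickets (MPTs). An MPT-1/32 has binary weights and real activations, while an MPT-1/1 has both binary. Its existence theorem covers only the first kind. The second is also harder in its experiments, where the best ImageNet accuracies are 74.03% and 52.07%, respectively.

The overparameterization needed for pruning is now known to be logarithmic for real weights (Pensia et al., 2020) and multi-bit weights (Kumar & Natale, 2026), and polylogarithmic for binary weights (Sreenivasan et al., 2022). Each of these proofs adds up scaled copies of a real or multi-bit activation. A sign neuron cannot carry such a copy.

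Standard circuit constructions do not fill this gap at a comparable size. One arithmetic unit per target weight costs $n^2$ gates per layer. Imitating a large weight by repeating a neuron multiplies the width by the size of that weight. One might therefore expect binary activations to have a polynomial price. They do not.

> **Fully Binary Lottery Tickets.** For bit-encoded inputs and outputs at high accuracy, a pruned random ±1 network attains asymptotically the smallest width possible for any sign-activation network, however its weights are chosen.

**Contributions.** We prove the hypothesis for MPT-1/1 and identify the optimal width, including its leading constant. We then show that about three binary layers per target layer suffice at nearly linear width. Finally, we determine the width needed for real inputs and outputs up to logarithms. In each case, one random network serves all targets, and the error bound holds on the whole unit ball.

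**Results.** Let $\delta$ be the failure probability, and put

$$\Lambda=\log_2\frac{4n\ell}{\varepsilon\delta},\qquad \beta=\log_2\frac{4\ell}{\varepsilon}.$$

| Result | Weights | Activations | Input/output | Width | Depth |
|---|---|---|---|---|---|
| Pensia et al. | real | real | real | $O(n\Lambda)$ | $2\ell$ |
| Diffenderfer & Kailkhura | binary | real | real | $O(\ell n^{3/2}/\varepsilon+\ell n\Lambda)$ | $2\ell$ |
| Sreenivasan et al. | binary | real | real | $O(n\Lambda^2)$ | $O(\ell\Lambda)$ |
| **Theorem 2** | binary | **binary** | bits | $n(\beta+O(\log\beta))+\Lambda^{O(1)}$ | $\ell\Lambda^{O(1)}$ |
| **Theorem 3** | binary | **binary** | bits | $n\Lambda^{O(1)}$ | $(3+1/\Lambda)\ell+\Lambda^{O(1)}$ |
| **Theorem 4** | binary | **binary** | real | $(n/\varepsilon)\Lambda^{O(1)}$ | $(3+1/\Lambda)\ell+\Lambda^{O(1)}$ |

*Table 1: Size of a random network that contains an approximation of every target.*

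## 2 Fully Binary Tickets: Theory and Algorithms

### 2.1 Proving the Hypothesis for Binary Activations

We ask: *how wide must a random network with one-bit weights and activations be before pruning can make it imitate any given ReLU network?*

Norms are Euclidean for vectors and spectral for matrices. Let $\mathbb B$ be the unit ball of $\mathbb R^n$, let $\sigma(t)=\max\{t,0\}$, and fix $\varepsilon,\delta\in(0,1)$. A **target** is a map

$$F=f_\ell\circ\dots\circ f_1,\qquad f_i(h)=\varphi_i(W_ih),\qquad W_i\in\mathbb R^{n\times n},\quad\|W_i\|\le1,\quad\varphi_i\in\{\sigma,\mathrm{id}\}.$$

Narrower layers and scalar outputs are covered by padding with zeros.

A **host** of depth $L\ge2$ and width $N$ has matrices $B_1,\dots,B_L$ of independent uniform signs, with $N$ neurons in each hidden layer. Masks $M_i$ with entries in $\{0,1\}$ give the subnetwork

$$G_M(s)=\operatorname{sign}\big((M_L\odot B_L)\cdots\operatorname{sign}((M_1\odot B_1)s)\big),\qquad \operatorname{sign}(0)=+1.$$

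There are no biases, gains, normalization layers or skip connections.

A **format** is a pair of maps, $\mathrm{Enc}$ from $\mathbb B$ to sign strings and $\mathrm{Dec}$ from sign strings to $\mathbb R^n$. It is chosen before both the host and the target. Ordinary binary fixed-point notation is an example. The host is **$\varepsilon$-universal** if every target $F$ has a mask $M$ with

$$\sup_{x\in\mathbb B}\|\mathrm{Dec}(G_M(\mathrm{Enc}\,x))-F(x)\|\le\varepsilon .$$

**Theorem 1** (Informal statement of Theorems 2–4). *Hosts of the sizes in the last three rows of Table 1 approximate every target with probability at least $1-\delta$. At any depth, width $n\log_2(1/\varepsilon)-n$ is necessary for bit inputs, and width $\Omega(n/\varepsilon)$ is necessary for real inputs.*

*Sketch of Proof.* A neuron can form a dense sum, but it reveals only one bit of that sum. We read a whole vector of sums by measuring it coarsely, building a new vector of sums that approximates half of it, and subtracting the new vector twice. The subtraction is exact because it takes place inside the pre-activations. Repeating this on ever smaller blocks gives exact division by two with remainder, and hence exact matrix products (Lemmas 1–4).

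For optimal width, nearly all neurons store one bit each, along disjoint paths of $+1$ edges. Arithmetic takes place in a small workspace, which is the only part that needs redundancy against the random signs (Lemma 6). Block rotations let us apply each target layer in place.

For small depth, a coarse pass crosses each target layer in three binary layers. Finer passes follow it and correct its errors. The slow exact products delay each pass once, rather than once per layer (Lemma 5). ∎

To our knowledge, no earlier lottery ticket theorem covers one-bit weights together with one-bit activations. For fixed $\ell,\varepsilon,\delta$, Theorem 2 gives width $O(n)$. The real-activation constructions in Table 1 use width at least of order $n\log n$, although they are shallower.

### 2.2 Finding Fully Binary Tickets

Given the target, the proofs yield a randomized polynomial-time construction of the mask. Algorithm 1 outlines it for Theorem 2.

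> **Algorithm 1:** Finding an MPT-1/1 in a random host
>
> 1. **Input:** the target matrices, the host signs and the accuracy $\varepsilon$.
> 2. Factor each target layer into maps that change only a small fraction of the coordinates.
> 3. Split each factor into small square blocks.
> 4. Sample an exact multiplication circuit for each block (Lemma 4).
> 5. Greedily select disjoint paths of $+1$ edges in the host to serve as memory.
> 6. Lay the circuits one after another in the remaining neurons (Lemma 6).
> 7. **Output:** the mask consisting of the edges used.

The construction samples $2^{O(\Lambda)}$ auxiliary objects, each of which fails with probability at most $e^{-\Lambda^2}$. It therefore succeeds with high probability without checking them.

## 3 Discussion and Implications

The Multi-Prize Lottery Ticket Hypothesis holds in its most restrictive form, with one bit for every weight and every hidden activation.

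**Algorithmic.** Algorithm 1 is a post-training binarization procedure. It uses no data and has a worst-case guarantee. It does need the target, and we prove nothing about score-based searches such as biprop.

**Theoretical.** Activation precision determines the width, while weight precision can be paid for in depth. For example, Corollary 1 reproduces any sufficiently wide 8-bit network exactly in a random binary host about 17 times as wide. The input representation also matters. Real inputs require width of order $n/\varepsilon$, whereas binary digits require only order $n\log(1/\varepsilon)$.

We leave open whether the width of Theorem 2 and the depth of Theorem 3 can be achieved together, and whether the term $n\log_2\ell$ is needed. Our lower bounds use a vector-valued target.

**Practical.** The polylogarithmic exponents are large and have not been optimized, so the results are asymptotic and we report no experiments. They suggest that the input encoding deserves attention when a fully binary network falls short of its full-precision counterpart.

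## A Existence of Fully Binary Subnetworks Approximating a Target Network

Decreasing $\delta$ by a constant factor changes $\Lambda$ by $O(1)$. We may therefore assume that $\delta$ is below any required absolute constant and that $\Lambda$ is a large integer. The letter $C$ denotes absolute constants that may change from line to line.

A **circuit** is an acyclic graph of input bits and gates $\mathbf 1[\sum_j w_jg_j\ge\theta]$, with $w_j\in\mathbb Z$ and $\theta\in\mathbb R$. Its **size** counts inputs and gates. Its **weight** is the largest $|w_j|$, or 1 if that is larger. We identify a bit $g$ with the sign $2g-1$ when convenient.

A **signal** is a vector of affine forms, with integer coefficients, in the nodes of a circuit. Its weight is the largest absolute value of a non-constant coefficient. A signal occupies no gates, and one gate can compare any coordinate of it with a constant.

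A **word** is a binary fixed-point number of $O(\Lambda)$ bits. For $q,1/\zeta\le2^{O(\Lambda)}$, every $q\times q$ matrix of norm at most 1 is within $\zeta$ of a matrix of words of norm at most 1. To see this, multiply it by $1-\zeta/2$ and round each entry to within $\zeta/(2q)$.

### A.1 Exact Matrix Products with Small Weights

The first lemma produces a large linear image of a bit vector without using large weights.

**Lemma 1.** *Let $T\in\mathbb R^{q\times q}$ with $\|T\|\le1$, let $\gamma>0$, and let $mq\le e^{\Lambda^2}$. There are $m$ gates with weights $\pm1$ and outputs $u(g)\in\{\pm1\}^m$, and a matrix $D\in\mathbb Z^{q\times m}$ with entries $O(\Lambda)$, such that*

$$\|Du(g)-\gamma Tg\|\le\frac{\|\gamma g\|^2}{m}+C_1\Lambda\sqrt{mq}\qquad\text{for all }g\in\{0,1\}^q,$$

*where $C_1\ge1$ is absolute.*

*Proof.* Put $J=m/\gamma$. Independently for each $i\le m$, choose $a_i$ uniformly from $\{\pm1\}^q$ and $\theta_i$ uniformly from $[-J,J]$. Set $u_i(g)=\operatorname{sign}(\langle a_i,g\rangle+\theta_i)$. Obtain column $d_i$ of $D$ by rounding the entries of $Ta_i$ to adjacent integers, independently and without bias.

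Fix $g$, write $S=\langle a_1,g\rangle$, and let $\operatorname{clip}_J$ be the projection onto $[-J,J]$. Averaging over the thresholds and the rounding gives

$$\mathbb E\,Du(g)=\gamma T\,\mathbb E[a_1\operatorname{clip}_J S].$$

We have $\mathbb E[a_1S]=g$, $|S-\operatorname{clip}_JS|\le S^2/(4J)$ and $\mathbb ES^4\le3\|g\|^4$. The coordinates of $a_1$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|\mathbb E\,Du(g)-\gamma Tg\|\le\frac{\sqrt3\,\gamma\|g\|^2}{4J}\le\frac{\|\gamma g\|^2}{m}.$$

For a unit vector $v$, Hoeffding's lemma gives $\mathbb Ee^{t\langle v,d_i\rangle}\le e^{5t^2/8}$. Multiplying by a sign does not change absolute values. Hence the independent variables $u_i(g)\langle v,d_i\rangle$ have subgaussian norm $O(1)$. Their sum is within $C\sqrt{mt}$ of its mean except with probability $2e^{-t}$.

Take $t=3(q+\Lambda^2)$, and apply a union bound over the $2^q$ inputs and a $1/2$-net of the sphere with at most $5^q$ points. This gives the stated inequality. Each entry of $D$ exceeds $C\Lambda$ in absolute value with probability at most $e^{-3\Lambda^2}$. The total failure probability is at most $e^{-\Lambda^2}$. ∎

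To apply this to real vectors, we use a unary floating-point code. Let $q$ and $1/\rho$ be powers of two, both at most $4^\Lambda$. Let $R>0$ and $\mu=\rho R/q$. Let $0=t_0<t_1<\dots<t_P=R$ be the numbers $j\mu\in[0,R]$ whose integer $j$ has at most $1+\log_2(1/\rho)$ significant binary digits. Then $P\le3\Lambda/\rho$.

The **ladder bits** of $z\in\mathbb R^q$ at radius $R$ are

$$g^{\pm,j}_p=\mathbf 1[\pm z_p\ge t_j],\qquad p\in[q],\ j\in[P].$$

They encode the vector

$$Q(z)=\sum_{j=1}^P(t_j-t_{j-1})(g^{+,j}-g^{-,j}),\tag{1}$$

which rounds each coordinate toward zero to a signed level. The vectors $z$ and $Q(z)$ have the same ladder bits. If $\|z\|\le R$, the error in coordinate $p$ is at most $\mu+\rho|z_p|$, so

$$\|Q(z)\|\le\|z\|,\qquad\|Q(z)-z\|\le2\rho R.\tag{2}$$

**Lemma 2.** *There is a power of two $\kappa=\kappa(\rho)$, independent of $q$, with $\Lambda^2\le\kappa\le(\Lambda/\rho)^{O(1)}$ and the following property. For every $T\in\mathbb R^{q\times q}$ with $\|T\|\le1$, one layer of $q(\Lambda/\rho)^{O(1)}$ unit-weight gates turns the ladder bits of $z$ into a signal $y$ of weight $O(\Lambda)$ with*

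$$\Big\|\frac{R}{\kappa q}\,y-TQ(z)\Big\|\le\rho R\qquad\text{whenever }\|z\|\le R.$$

*The signal is an integer linear combination of the signs output by these gates.*

*Proof.* Put $\eta=\rho^2/(12\Lambda)$, and let $\kappa$ be the least power of two above $2C_1^2\Lambda^2/\eta^3$. Rescaling $z$ and $R$ together leaves the ladder bits unchanged, so assume $R=\kappa q$.

Apply Lemma 1 to each of the $2P$ vectors $g^{\pm,j}$, with matrix $\pm T$, gain $\gamma=t_j-t_{j-1}$ and $m=\lceil R/\eta\rceil$. Since $\|\gamma g^{\pm,j}\|\le\|z\|\le R$, each error is at most

$$\eta R+C_1\Lambda q\sqrt{2\kappa/\eta}\le2\eta R.$$

Let $y$ be the sum of the resulting signals. By (1), the total error is at most $4P\eta R\le\rho R$. ∎

The next lemma turns this approximation into an exact operation.

**Lemma 3.** *Let $\kappa=\kappa(1/16)$, and let $q\le4^\Lambda$ be a power of two. Suppose a signal $y\in\mathbb Z^q$ of weight $\omega$ satisfies $\|y\|\le\kappa q$ on every input. Adding $q\Lambda^{O(1)}$ gates in $O(\Lambda)$ layers, of weight $\max\{\omega,O(\Lambda)\}$, produces gates $e\in\{0,1\}^q$ and a signal $c$ with*

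$$y=2c+e.$$

*The signal $c$ involves only new gates and has weight $O(\Lambda)$, independently of $\omega$.*

*Proof.* Start with the signal $r=y$. For $\Delta=q,q/2,\dots,1$, we maintain the following invariant: each of the $q/\Delta$ consecutive blocks of $r$ of length $\Delta$ has norm at most $\kappa\Delta$.

Suppose $\Delta\ge2$, and let $r'$ be such a block. One layer computes its ladder bits with $\rho=1/16$ and $R=\kappa\Delta$. Lemma 2, in dimension $\Delta$ with $T=I/2$, gives a signal $y'$ satisfying

$$\|r'-2y'\|\le\|r'-Q(r')\|+2\|y'-Q(r')/2\|\le4\rho R\le\kappa\Delta/2.$$

Replace $r'$ by the signal $r'-2y'$. Both halves of this block have norm at most $\kappa\Delta/2$, so the invariant holds for $\Delta/2$. The weights do not accumulate, because $y'$ involves new gates only. Each value of $\Delta$ costs two layers and $q\Lambda^{O(1)}$ gates.

At $\Delta=1$, every $r_p$ is an integer in $[-\kappa,\kappa]$. Add the gates $\mathbf 1[r_p\ge j]$ for $|j|\le\kappa$. Both $\lfloor r_p/2\rfloor$ and $r_p\bmod2$ change by at most 1 when $r_p$ increases by 1. They are therefore signals of weight 1 in these gates. One further layer computes $e=r\bmod2$. Take $c$ to be $\lfloor r/2\rfloor$ plus all the signals $y'$, each placed in its own block. ∎

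Call a map on $O(q)$ words **$q$-easy** if it has a circuit of size $q\Lambda^{O(1)}$, depth $\Lambda^{O(1)}$ and weight $O(\Lambda)$. Coordinatewise arithmetic, comparisons, prefix sums and sorting (Batcher, 1968) are $q$-easy by standard bounded fan-in circuits. So is a composition of $\Lambda^{O(1)}$ such maps.

**Lemma 4.** *Let $q\le3^\Lambda$, and let $Z$ be any fixed $q\times q$ matrix of words. The exact product $v\mapsto Zv$ on vectors of words is $q$-easy.*

*Proof.* Rescale to integers, and let $s$ list the two's-complement bits of $v$. After padding with zeros, the product is $Z_0s$. Here $s\in\{0,1\}^{q'}$, $Z_0\in\mathbb Z^{q'\times q'}$, and $q'=O(q\Lambda)$ is a power of two. It suffices to compute $Z_0s$ modulo $2^b$ for some $b=O(\Lambda)$.

For $j=0,\dots,b-1$, let $A_j$ have independent uniform signs where $Z_j$ is odd, and zeros elsewhere. Put $Z_{j+1}=(Z_j-A_j)/2$. Then

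$$Z_0\equiv\sum_{j<b}2^jA_j\pmod{2^b}.$$

A $q'\times q'$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt{q'}+t)$ except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Taking $t=2\Lambda$, we can fix the signs so that, for all $j$ and $s$,

$$\|A_js\|\le C\Lambda q'\le\kappa q'/4.$$

Set $c_0=0$, and use Lemma 3 repeatedly to write

$$c_j+A_js=2c_{j+1}+e_j.$$

If $\|c_j\|\le3\kappa q'/4$, the lemma applies and gives $\|c_{j+1}\|\le(\kappa q'+\sqrt{q'})/2\le3\kappa q'/4$. Thus it applies at every step, always with weight $O(\Lambda)$. Telescoping gives

$$\sum_{j<b}2^jA_js=\sum_{j<b}2^je_j+2^bc_b.$$

The gates $e_0,\dots,e_{b-1}$ are the required binary digits. ∎

### A.2 Three Binary Layers per Target Layer

Applying Lemma 4 layer by layer multiplies the depth by $\Lambda^{O(1)}$. The next lemma makes this cost additive.

**Lemma 5.** *Let $f=f_\tau\circ\dots\circ f_1$ consist of $\tau\le\ell$ target layers whose weights are words. There is a circuit of size $n(\tau\Lambda)^{O(1)}$, weight $O(\Lambda)$ and depth at most $3\tau+\Lambda^{c}$ that maps every vector of words $x$ with $\|x\|\le2$ to a vector of words within $4^{-\Lambda}$ of $f(x)$. The constant $c$ does not depend on $\tau$.*

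*Proof.* Pad $n$ to a power of two. Choose a power of two $\rho\in(1/(64\tau),1/(32\tau)]$. Let $R_k=2^{3-k}$, and let $Q_k$ denote ladder rounding at radius $R_k$. All levels used below are words.

*The iteration.* Set $h_i^0=0$ for $0\le i\le\tau$. In pass $k=1,\dots,K$, where $K=2\Lambda+3$, compute increments $d_i^k$ and put $h_i^k=h_i^{k-1}+d_i^k$. The first increment is $d_0^k=Q_k(x-h_0^{k-1})$. For $i\ge1$, apply Lemma 2 with $T=W_i$ to the ladder bits of $d_{i-1}^k$, and let $v$ be the rescaled signal. Set

$$w=\varphi_i\big(W_ih_{i-1}^{k-1}+Q_k(v)\big)-h_i^{k-1},\qquad d_i^k=Q_k(w).\tag{3}$$

*Accuracy.* We show by induction on $k$, and within a pass on $i$, that

$$\|x-h_0^k\|\le2\rho R_k,\qquad\|d_i^k\|\le(\tfrac12+11i\rho)R_k,\qquad\|h_i^k-f_i(h_{i-1}^k)\|\le5\rho R_k.\tag{4}$$

The last bound concerns $i\ge1$. It also holds for $k=0$, because $f_i(0)=0$.

We have $\|x-h_0^{k-1}\|\le R_k/2$, by hypothesis if $k=1$ and by induction otherwise. So (2) gives the first bound, and the second for $i=0$.

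For $i\ge1$, Lemma 2 gives $\|v-W_id_{i-1}^k\|\le\rho R_k$. Hence $\|v\|\le\|d_{i-1}^k\|+\rho R_k\le R_k$. Since $\varphi_i$ is 1-Lipschitz, the last bound of the previous pass gives

$$\|w\|\le\|Q_k(v)\|+5\rho R_{k-1}\le\|d_{i-1}^k\|+11\rho R_k\le R_k.$$

This proves the second bound. For the third,

$$\|h_i^k-f_i(h_{i-1}^k)\|\le\|Q_k(w)-w\|+\|Q_k(v)-v\|+\|v-W_id_{i-1}^k\|\le5\rho R_k.$$

Summing (4) along the last pass gives $\|h_\tau^K-f(x)\|\le(2+5\tau)\rho R_K\le4^{-\Lambda}$.

*Three layers for (3).* The first layer is that of Lemma 2. The second computes the ladder bits $g^{\pm,j}$ of $v$. The signal

$$I_p=\sum_j(g_p^{+,j}-g_p^{-,j})\in[-P,P]$$

indexes the $2P+1$ possible values of $Q_k(v)_p$ in increasing order.

Given the earlier passes, $w_p$ is a nondecreasing function of $I_p$. For each condition $\pm w_p\ge t_j$ and each possible value of $I_p$, precompute a bit recording whether the condition fails. If $A$ is the sum of these $2P+1$ bits, the condition holds exactly when $\pm I_p-A\ge-P$. This is one unit-weight gate. A third layer therefore gives the ladder bits of $d_i^k$.

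*Timing.* The precomputed bits depend only on $d_{i-1}^{k'}$ and $d_i^{k'}$ for $k'<k$. To obtain them, form $h_{i-1}^{k-1}$ and $h_i^{k-1}$ as words by balanced addition trees. Then compute $W_ih_{i-1}^{k-1}$ by Lemma 4, and make all the comparisons in parallel. This has size $n(\tau\Lambda)^{O(1)}$. Since $\log P=O(\Lambda)$, its depth is at most $\lambda-1$ for some $\lambda=\Lambda^{O(1)}$ independent of $\tau$. The same bounds cover the computation of $d_0^k$ and the final conversion of $h_\tau^K$ to words.

We claim that the ladder bits of $d_i^k$ are ready at depth $3i+k\lambda$. This is immediate for $i=0$. For $i\ge1$, induction shows that the ladder bits of $v$ are ready at depth $3(i-1)+k\lambda+2$, and the precomputed bits at depth $3i+(k-1)\lambda+\lambda-1$. Both numbers equal $3i+k\lambda-1$, which proves the claim. The total depth is at most $3\tau+(K+1)\lambda$. ∎

### A.3 From Circuits to Masks

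A **program** on $m$ one-bit registers is a sequence of steps. Each step evaluates a circuit on some registers, and then overwrites some registers with values of its nodes. The **workspace** of the program is the maximum of size times weight over its circuits. Its **time** is the sum over steps of the circuit depth plus 2.

**Lemma 6.** *Let $m,w,L\le4^\Lambda$ and $N\ge m+Cw\Lambda$. With probability at least $1-\delta/3$, a host with $m$ inputs, $m$ outputs, width $N$ and depth $L$ can be pruned to compute every program with $m$ registers, workspace at most $w$ and time at most $L$.*

*Proof.* Let $\Gamma$ be a sufficiently large constant multiple of $\Lambda$. In each hidden layer, reserve $m+\Gamma$ memory neurons and $2w+1$ groups of $\Gamma$ neurons. Discard the rest.

*Memory.* We build $m$ disjoint paths of $+1$ edges, with path $p$ joining input $p$ to output $p$. Proceed layer by layer, and extend each path in turn along a $+1$ edge to an unused memory neuron. In the last hidden layer, also require the edge to output $p$ to be $+1$. Each choice has at least $\Gamma$ candidates and examines only fresh edges. It fails with probability at most $(3/4)^\Gamma$.

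*Groups.* Consider a group, a neuron $u$ in the preceding layer and a neuron $v$ in the following layer. We require all four sign patterns to occur on the two-edge paths from $u$ through the group to $v$. This fails with probability at most $4(3/4)^\Gamma$.

There are $2^{O(\Lambda)}$ requirements of these two kinds, so all hold with probability at least $1-\delta/3$. They do not depend on the program.

*Simulation.* A path neuron that keeps only its path edge preserves the value of its register. Say that a group *offers* a sign $s$ if every neuron in the next layer can receive whichever of $s$ and $-s$ it needs through a single edge from that group. The sign-pattern property gives three ways to arrange this:

- If all neurons of a group compute $s$, the group offers $s$.
- If each keeps only its edge from $u$, the group offers the value of $u$.
- If all their incoming edges are pruned, the group offers the constant $+1$.

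Consider a step whose circuit has weight $\omega$. Assign $\omega$ groups in each layer to each node, which uses at most $w$ groups. Let $w+1$ further groups offer constants. In sign variables, each gate equals $\operatorname{sign}(\sum_jw_js_j+\theta)$ for an integer $\theta$ with $|\theta|\le w+1$. Any neuron can therefore compute the gate once its inputs are offered. It keeps one suitable edge from each of $|w_j|$ groups for input $j$, and from each of $|\theta|$ constant groups.

One layer reads the required registers into groups. Each subsequent layer evaluates the next level of the circuit and copies the earlier nodes forward. In one last layer, each path neuron to be overwritten drops its path edge and copies the required node. Any layers left after the program ends just preserve the registers. ∎

Scratch registers need no input or output neurons. Deleting the input neuron of a register simply initializes it to $+1$.

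### A.4 Main Results

Fixed-point notation spends about $\frac12\log_2n$ extra bits per coordinate, because a unit vector may have a few large entries. A Golomb-type code avoids this.

**Lemma 7.** *Let $q\le3^\Lambda$, and let $b=O(\Lambda)$ be a positive integer. There is a code of length $q(b+3)+O(\Lambda)$ for vectors $v\in\mathbb R^q$ with $\|v\|\le1$, whose decoded value $\tilde v$ satisfies*

$$\|\tilde v\|\le\|v\|,\qquad\|\tilde v-v\|\le2^{1-b}\|v\|+\sqrt q\,2^{-b-\Lambda}.$$

*Decoding is $q$-easy, as is encoding a vector of words.*

*Proof.* Write $\operatorname{trunc}$ for coordinatewise rounding to integers toward zero. Choose the largest integer $e\in[0,b+\Lambda]$ for which $u=\operatorname{trunc}(2^ev)$ satisfies $\|u\|_1\le q2^b$. The value $e=0$ qualifies. Put $\tilde v=2^{-e}u$, so that the error is at most $\sqrt q\,2^{-e}$. If $e<b+\Lambda$, maximality gives

$$q2^b<2^{e+1}\|v\|_1\le2^{e+1}\sqrt q\,\|v\|.$$

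The error bound follows in both cases.

Store $e$, the signs of $u$, and the $b$ low bits of each $|u_p|$. The high parts $\lfloor|u_p|/2^b\rfloor$ sum to at most $q$. Store them as the $2q$-bit indicator string of the increasing sequence

$$p+\sum_{i\le p}\lfloor|u_i|/2^b\rfloor,\qquad p=1,\dots,q.$$

To pass from the string to the sequence, sort the positions with the marked ones first. For the reverse direction, sort the sequence together with $1,\dots,2q$, mark equal neighbors, and sort again. Everything else is coordinatewise arithmetic, prefix sums, and trying the $O(\Lambda)$ values of $e$. ∎

**Theorem 2** (Optimal width). *Let $\beta=\log_2(4\ell/\varepsilon)$. There are a format and a depth $L\le\ell\Lambda^C$ such that a host of width*

$$N\ge n(\beta+C\log_2\beta)+\Lambda^C$$

*is $\varepsilon$-universal with probability at least $1-\delta$. The same holds for ordinary fixed-point notation with $\beta=\log_2(4\ell\sqrt n/\varepsilon)$.*

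*Conversely, every $\varepsilon$-universal host has $N\ge n\log_2(1/\varepsilon)-n$. This holds for all formats and depths, even if arbitrary real weights and biases are allowed.*

In particular, suppose $n\to\infty$, $\varepsilon\to0$, $\log\ell=o(\log(1/\varepsilon))$ and $\log(1/(\varepsilon\delta))=n^{o(1)}$. Then the minimum width is $(1+o(1))\,n\log_2(1/\varepsilon)$.

*Proof.* Put

$$k=\lceil\beta\rceil,\qquad b=\lceil\log_2(16k^2\ell/\varepsilon)\rceil,\qquad q=\lceil n/\Lambda^a\rceil,$$

where the absolute constant $a$ is chosen below. Pad the dimension to $n'=kq\lceil n/(kq)\rceil\le n+kq$. Divide the coordinates into $k$ equal *panels*, and each panel into *blocks* of length $q$. There are at most $\Lambda^a+k$ blocks. The format applies Lemma 7 to each block. On a vector of norm at most 1, this causes error at most $3\cdot2^{-b}$ and does not increase the norm.

*Factoring a layer.* Call a map *elementary* if it acts as $h\mapsto\varphi(Eh)$ on at most two panels and fixes the others, where $\|E\|\le1$ and $\varphi\in\{\sigma,\mathrm{id}\}$.

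View an orthogonal matrix as a $k\times k$ array of panel-sized submatrices. By QR factorization, an orthogonal operation on two panels of rows eliminates one submatrix below the diagonal. Working column by column, $k(k-1)/2$ such operations make the matrix block triangular. It is then block diagonal, since it is still orthogonal. Every orthogonal matrix is thus a product of at most $k(k+1)/2$ elementary maps.

By the singular value decomposition, a target layer is a composition of at most $k(k+1)+2k\le3k^2$ elementary maps. Replace each matrix $E$ by a matrix of words of norm at most 1 within distance $2^{-b}$.

*The program.* The registers hold the encoded state, a buffer for two encoded panels, and an accumulator of $q$ words. To apply an elementary map, treat its output blocks one at a time:

1. Clear the accumulator.
2. For each input block in turn, decode it, multiply it by the appropriate $q\times q$ submatrix of $E$, and add the result to the accumulator.
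3. Apply $\varphi$ to the accumulator and encode the result into the buffer.

Then copy the buffer back to the state, one block at a time. Every step is $q$-easy by Lemmas 4 and 7. The workspace is therefore at most $q\Lambda^{c'}$, with $c'\ge2$ independent of $a$. There are $O(k^2\ell(\Lambda^a+k)^2)$ steps, so the time is $\ell\Lambda^{O(1)}$.

*Error.* The state always has norm at most 1, and elementary maps are 1-Lipschitz. Each contributes error at most $2^{-b}$ from rounding $E$ and $3\cdot2^{-b}$ from encoding. Including the input encoding, the total is at most $4(3k^2\ell+1)2^{-b}\le\varepsilon$.

*Width.* Since $b=\beta+2\log_2\beta+O(1)$ and $b/k=O(1)$, the number of registers is

$$m=\Big(1+\frac2k\Big)\frac{n'}q\big(q(b+3)+O(\Lambda)\big)+O(q\Lambda)\le n\big(\beta+2\log_2\beta+O(1)\big)+O(q\Lambda^2)+\Lambda^{a+2}.$$

Lemma 6 requires $O(q\Lambda^{c'+1})$ additional neurons. With $a=c'+2$, the terms involving $q$ total at most $n+\Lambda^a$. This proves the first claim.

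For fixed-point notation, use the larger $\beta$ to define $k$. Store each coordinate with $\lceil\log_2(16k^2\ell\sqrt{n'}/\varepsilon)\rceil$ fractional bits, truncating toward zero. As $n'\le(k+1)n$, this is $\beta+O(\log\beta)$ bits, and the same argument applies.

*Lower bound.* The map $F=\sigma$ is a target. A hidden layer takes at most $2^N$ values, so there are at most $2^N$ decoded outputs. Their $\varepsilon$-balls must cover $\sigma(\mathbb B)$, whose volume is $2^{-n}$ times that of $\mathbb B$. Hence $2^N\varepsilon^n\ge2^{-n}$. ∎

**Theorem 3** (Nearly linear depth). *With fixed-point inputs and outputs, there is a depth $L\le(3+1/\Lambda)\ell+\Lambda^C$ such that a host of width $N\ge n\Lambda^C$ is $\varepsilon$-universal with probability at least $1-\delta$.*

*Proof.* Use $2\Lambda$ fractional bits. Replace each $W_i$ by a matrix of words of norm at most 1 within distance $4^{-\Lambda}$. With $c$ as in Lemma 5, cut the target into $\lceil\ell/\tau\rceil$ segments of at most $\tau=\lceil\Lambda^{c+2}\rceil$ layers. Each program step applies Lemma 5 to one segment and truncates the result to the format.

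Consider any input of norm at most $3/2$. By induction over the segments, the accumulated error is $O(\ell\sqrt n\,4^{-\Lambda})\le\varepsilon/4$, and every segment receives a vector of norm at most 2. The workspace and the number of registers are $n\Lambda^{O(1)}$. The time is at most

$$3\ell+(\ell/\tau+1)(\Lambda^c+2)\le3\ell+\ell/\Lambda+\Lambda^{c+1}.$$

Apply Lemma 6. ∎

Quantized targets can be reproduced exactly, with no norm assumption.

**Corollary 1.** *Consider networks of width $n$ and depth $\ell$ with activations in $\{0,\dots,2^a-1\}$. Each layer computes $\lfloor(Zh+z)/2^r\rfloor$ and clips it to this range, where $Z$ and $z$ have $b$-bit integer entries and $r\ge0$ is an integer. Put $\Lambda=a+b+\log_2(4n\ell/\delta)$. With probability at least $1-\delta$, a host of width $(2a+1)n+\Lambda^C$ and some depth at most $\ell\Lambda^C$ can be pruned to compute each such network exactly.*

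*Proof.* The lemmas depend on $\varepsilon$ only through $\Lambda$, so take $\varepsilon=2^{-a-b}$. Use $na$ registers for the state and $na$ for the buffer. Run the block program of Theorem 2 directly on each layer, with the bias, shift and clipping in place of $\varphi$. Every operation is exact. ∎

## B Real Inputs and Outputs

We now let the first layer read $x\in\mathbb B$ directly. The last layer becomes linear, of the form $s\mapsto\alpha(M_L\odot B_L)s$, with a gain $\alpha$ independent of the target.

Some first-layer bias is necessary. Without one, $x$ and $x/2$ produce the same output, which forces error at least $1/4$ for $F=\sigma$. We give the first layer independent, untrained biases, uniform on $[-16,16]$. The other layers have none. Call this a **real host**.

The following estimate is of a known type in one-bit compressed sensing (Matsumoto & Mazumdar, 2022; Chen & Yuan, 2024). We prove the version we need.

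**Lemma 8.** *Let $m\le3^\Lambda$. Let $a_i\in\{\pm1\}^n$ and $\theta_i\in[-16,16]$ be independent and uniform, and define*

$$\psi(x)=\frac{16}m\sum_{i=1}^ma_i\operatorname{sign}(\langle a_i,x\rangle+\theta_i).$$

*There is an absolute constant $C_2$ such that, with probability at least $1-\delta/3$, all $x,y\in2\mathbb B$ satisfy*

$$\|\psi(x)-\psi(y)-(x-y)\|\le\tfrac12\|x-y\|+C_2n\Lambda/m.$$

*Proof.* Write $a=a_1$. We have $\mathbb E\psi(x)=\mathbb E[a\operatorname{clip}_{16}\langle a,x\rangle]$. For unit vectors $v,v'$ and $z\in2\mathbb B$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[|\langle a,v\rangle\langle a,v'\rangle|\,\mathbf 1[|\langle a,z\rangle|\ge16]\big]\le\sqrt3/8<1/4.$$

Integrating along the segment from $y$ to $x$ yields

$$\|\mathbb E\psi(x)-\mathbb E\psi(y)-(x-y)\|\le\|x-y\|/4.\tag{5}$$

Fix a $1/(m\sqrt n)$-net of $2\mathbb B$ and a $1/2$-net of the unit sphere, each with $e^{O(n\Lambda)}$ points. For $x,y$ in the first net and $v$ in the second, put

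$$X_i=\langle a_i,v\rangle\big(\operatorname{sign}(\langle a_i,x\rangle+\theta_i)-\operatorname{sign}(\langle a_i,y\rangle+\theta_i)\big),$$

$$Y_i=|\langle a_i,v\rangle|\,\mathbf 1\big[|\langle a_i,x\rangle+\theta_i|\le1/m\big].$$

Given $a_i$, the two signs differ with probability at most $|\langle a_i,x-y\rangle|/32$, and the indicator equals 1 with probability at most $1/m$. Cauchy–Schwarz and subgaussian moment bounds give, for every $j\ge1$,

$$\mathbb E|X_i|^j\le\|x-y\|\,C^jj!,\qquad\mathbb EY_i^j\le C^jj!/m.$$

By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), a sum of $m$ independent variables with $j$th absolute moments at most $rC^jj!$ is within $O(\sqrt{mrt}+t)$ of its mean, except with probability $2e^{-t}$. Take $t$ to be a large constant multiple of $n\Lambda$, and apply a union bound over all triples $x,y,v$.

For all net points, $\psi(x)-\psi(y)$ then differs from its mean by at most

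$$O\big(\sqrt{\|x-y\|\,t/m}+t/m\big)\le\|x-y\|/4+O(t/m),$$

and $\sum_iY_i=O(t)$. Together with (5), this proves the claim on the net.

Moving an arbitrary point to its nearest net point changes each $\langle a_i,x\rangle$ by at most $1/m$. It can flip only signs selected by the indicators in the $Y_i$. It therefore changes $\psi$ by $O(t/m)$, and the claim extends to all of $2\mathbb B$. ∎

**Theorem 4** (Real inputs and outputs). *There are a gain $\alpha$ and a depth $L\le(3+1/\Lambda)\ell+\Lambda^C$ with the following property. With probability at least $1-\delta$, a real host of width $N\ge(n/\varepsilon)\Lambda^C$ can be pruned to approximate every target within $\varepsilon$ on $\mathbb B$. Conversely, if $\varepsilon\le1/4$, the first layer must have at least $n/(2e\varepsilon)$ neurons, whatever the depth, weights and biases.*

*Proof.* *Reading the input.* Let $m$ be the least power of two above $32C_2n\Lambda/\varepsilon$. Leave $m$ first-layer neurons unpruned, and use their outputs as the initial register contents. The program iterates

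$$y_0=0,\qquad y_{j+1}=y_j+\psi(x)-\psi(y_j).$$

By Lemma 8 and induction, $\|y_j-x\|\le1$ and $\|y_{j+1}-x\|\le\frac12\|y_j-x\|+\varepsilon/32$. After $2\Lambda$ iterations, the error is at most $\varepsilon/8$.

The iterates lie on the grid $(16/m)\mathbb Z^n$, so the biases can be rounded down to this grid when evaluating $\psi(y_j)$. The vector $\psi(x)$ is a fixed linear image of the initial registers. By Lemma 4, the whole iteration is exact and $m$-easy.

*Evaluating the target.* Run the program of Theorem 3 on the last iterate. This gives a vector of words $r_0$ with $\|r_0-F(x)\|\le3\varepsilon/8$. In particular, $\|r_0\|\le2$.

*Writing the output.* Pad the dimension to a power of two $q$. Put $\rho=1/16$, $\kappa=\kappa(\rho)$ and $R_j=2^{1-j}$. Given $r_j$ with $\|r_j\|\le R_j$, compute its ladder bits at radius $R_j$. Apply Lemma 2 with $T=I$ to obtain a signal $z_j$. Use Lemma 4 to compute exactly

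$$r_{j+1}=r_j-\frac{R_j}{\kappa q}z_j.$$

By (2) and Lemma 2, $\|r_{j+1}\|\le3\rho R_j\le R_{j+1}$. With $t=\lceil\log_2(8/\varepsilon)\rceil$ and $\alpha=R_t/(\kappa q)$,

$$\Big\|r_0-\alpha\sum_{j<t}2^{t-j}z_j\Big\|=\|r_t\|\le\varepsilon/4.$$

The sum is a linear combination of $n\Lambda^{O(1)}$ signs, with integer coefficients of size $O(\Lambda/\varepsilon)$. The program stores these signs in registers.

The program has $(n/\varepsilon)\Lambda^{O(1)}$ registers and workspace, and time $(3+1/\Lambda)\ell+\Lambda^{O(1)}$. Lemma 6 embeds it. The program depends on the first layer, but this is harmless because that lemma covers all programs at once.

In one additional hidden layer, let $O(\Lambda/\varepsilon)$ groups offer each stored sign. The sign-pattern property from Lemma 6 holds for this layer except with probability $\delta/3$. The linear output neurons then form the required sum exactly. The total error is below $\varepsilon$, and the total failure probability is at most $\delta$.

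*Lower bound.* As in Theorem 2, approximating $\sigma$ requires at least $(2\varepsilon)^{-n}\ge2^n$ distinct first-layer patterns. The first-layer width $N_1$ is thus at least $n$. A family of $N_1\ge n$ affine halfspaces in $\mathbb R^n$ produces at most $\sum_{j\le n}\binom{N_1}{j}\le(eN_1/n)^n$ membership patterns. Hence $N_1\ge n/(2e\varepsilon)$. ∎

## C Related Work

### C.1 Pruning

**Real and Multi-Bit Weights.** Frankle & Carbin (2019) introduced lottery tickets, and Ramanujan et al. (2020) found accurate subnetworks without weight training. Malach et al. (2020) proved that such subnetworks exist. Orseau et al. (2020) and Pensia et al. (2020) obtained logarithmic dependence on the accuracy, and Burkholz (2022) reduced the depth to $\ell+1$. Kumar & Natale (2026) treat finite-precision weights and also allow rounded multi-bit activations.

**Binary Weights.** The closest results are those of Diffenderfer & Kailkhura (2021) and Sreenivasan et al. (2022), both for real ReLU activations. We take from them the device, used in Lemma 6, of selecting two-edge paths with prescribed signs. Confining that redundancy to a small workspace is what permits the sharp width.

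### C.2 Binarization

**Universal Approximation.** Yayla et al. (2021) and Güntürk & Li (2021) study approximation by binarized or one-bit networks whose weights are freely chosen. Kong et al. (2025) identify the first-layer bottleneck of deep Heaviside networks. The lower bound in Theorem 4 expresses the same bottleneck through the standard cell count of quantized sensing.

**Threshold Circuits.** Goldmann et al. (1992) simulate large weights by polynomial weights at polynomial cost in size, and Kilic et al. (2022) give further small-weight constructions. Vardi & Shamir (2020) simulate ReLU networks of constant depth $k$ by threshold circuits of depth $3k+1$, with polynomial width and polynomial weights. Lemmas 4 and 5 give nearly linear size and logarithmic weights together. Both are needed here, since a host pays for their product.

### C.3 Other Related Directions

Several ideas in our proofs come from other areas. Lemma 1 adapts the dithered linear estimate of one-bit sensing (Dirksen & Mendelson, 2021). Repeatedly measuring a shrinking residual, as in Lemma 3, appears in adaptive quantization (Baraniuk et al., 2017). The combination of fast coarse passes and slow corrections in Lemma 5 is modeled on the parareal method (Lions et al., 2001). Using most neurons as registers is familiar from deep narrow networks (Kidger & Lyons, 2020), and the code in Lemma 7 follows Golomb (1966).
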